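# Posi-modular Systems under Cardinality Constraints: An Approximation Scheme for Maximum-Cover Source Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let f be a posi-modular function on a set V of n elements, and let a modulotone requirement be split into weighted clients, each located at one element. We study the problem of choosing at most p elements of V so as to serve clients of maximum total weight. It contains the maximum-cover source location problem in undirected graphs and hypergraphs. More generally, it contains the maximization of any sum of nonnegative nondecreasing utilities of the edge-connectivities between the vertices and the chosen sources.

The objective is not submodular. We show nevertheless that local search is a polynomial time approximation scheme for every posi-modular f, given an oracle for the served weight. With (1+ε)p sources, it reaches the full optimum for p sources. If f is symmetric and submodular, both guarantees are obtained with n^{O(1/ε)} evaluations. Under the Exponential Time Hypothesis, the order of this exponent is optimal, already for graphs.

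We also solve the problem exactly in g(k) times polynomial time, for undirected graphs with integer capacities and vertex-to-source demands at most k.

## 1. Introduction

Let V be a set of n elements and let f : 2^V → ℝ be posi-modular. For v ∈ V and S ⊆ V, put

λ(v,S) = min{ f(X) | v ∈ X ⊆ V − S },

with λ(v,S) = +∞ for v ∈ S. A *client* i has a location vᵢ ∈ V, an area Uᵢ ⊆ V (often empty), a demand dᵢ, and a nonnegative integer weight wᵢ. A set S of *sources* *serves* i if λ(vᵢ, S ∪ Uᵢ) ≥ dᵢ. For 1 ≤ p ≤ n, our subject is the problem

  Maximize Φ(S) = Σ{ wᵢ | S serves i }
  subject to |S| ≤ p, S ⊆ V.  (1)

Its optimal value is denoted by opt(p). If f is the cut function of an undirected network, then λ(v,S) is the maximum flow value between v and S.

Serving *all* clients with the fewest sources is well understood. For undirected networks with empty areas this is the source location problem, which a greedy algorithm solves [1, 20]. Sakashita et al. [17] extended it to the transversal problem for posi-modular systems with modulotone requirements, and proved that the minimal deficient sets form a tree hypergraph. Ishii and Makino [12] showed that the modulotone requirements are exactly those generated by clients of the above kind. They also gave a condition under which a greedy algorithm is optimal without computing the tree.

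Much less is known when there are too few sources to serve everyone. Sugihara and Ito [18, 19] introduced Problem (1) for graphs with a common demand k, as the *maximum-cover source location problem*. They solved it for k ≤ 3, for trees, and for (k−1)-edge-connected graphs. For general graphs we know of no earlier polynomial algorithm for any fixed k ≥ 4, and no constant-factor approximation for unrestricted k. One difficulty is that a client may need many sources together, so Φ is not submodular. For the submodular variant that maximizes the total delivered flow, the best ratio we know of is the general bound 1 − 1/e [15].

This leaves two questions: (i) how well can Problem (1) be approximated, and (ii) does polynomial solvability extend beyond demand three? We answer them as follows.

- For every posi-modular f, Problem (1) has a polynomial time approximation scheme, given an oracle for the served weight (Theorem 3.1). For graphs and hypergraphs, the oracle consists of maximum flow computations.
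- For graphs with integer capacities and empty areas, Problem (1) is fixed-parameter tractable in the largest demand (Theorem 4.1).
- With unrestricted demands it is strongly NP-hard. Under the Exponential Time Hypothesis (ETH), the exponent O(1/ε) that we obtain for graphs cannot be reduced to o(1/ε) (Theorem 5.1).

The main observation is that a source at a vertex of the tree of [17] makes the branches at that vertex independent of one another, however many edges of the network join them. A few extra sources therefore cut any solution into small independent pieces. As with the greedy algorithm of [12], our local search uses the tree only in its analysis.

The analysis follows the separator method for local search of Chan and Har-Peled [4] and Mustafa and Ray [14], which Chaplick et al. [5] adapted to coverage under a budget. The exact algorithm uses Marx's important cuts [13] and the familiar device of pruning partial solutions by sunflowers.

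Section 2 collects definitions and applications. Section 3 gives the approximation scheme, Section 4 the exact algorithm, and Section 5 the lower bounds. Section 6 discusses the assumptions.

## 2. Preliminaries

A family of subsets of V is a *tree hypergraph* if some tree T on V, called a *basic tree*, has every member as the vertex set of a subtree. This holds if and only if the family has the Helly property and its intersection graph is chordal [3]. For P ⊆ V, let N(P) be the set of vertices outside P that have a neighbor in P in T. In a rooted tree, T(u) is the set of descendants of u, including u. We write S + u for S ∪ {u}.

### 2.1 Posi-modular Systems

A function f is *posi-modular* if

f(X) + f(Y) ≥ f(X − Y) + f(Y − X)

for all X, Y ⊆ V. It is *submodular* if f(X) + f(Y) ≥ f(X ∩ Y) + f(X ∪ Y) for all X, Y, and *symmetric* if f(X) = f(V − X) for all X. Symmetric submodular functions are posi-modular.

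A function r is *modulotone* if every nonempty X has an element v such that r(Y) ≥ r(X) whenever v ∈ Y ⊆ X. A set X is *deficient* if f(X) < r(X).

**Theorem 2.1** ([17]). *If f is posi-modular, r is modulotone and f(∅) ≥ r(∅), then the minimal deficient sets form a tree hypergraph.*

A set X is *v-solid* if v ∈ X and f(Y) > f(X) whenever v ∈ Y ⊊ X. It is *solid* if it is v-solid for some v. The notion is due to Bárász, Becker and Frank [2]. We need one tree for all solid sets. Its existence is essentially contained in [17], and we derive it for completeness.

**Lemma 2.2.** *If f is posi-modular, the solid sets form a tree hypergraph.*

*Proof.* Otherwise there are solid sets X₁, …, X_h that form either a chordless cycle of length at least four in the intersection graph, or a minimal pairwise intersecting family with no common element. In both cases no Xⱼ contains another, and these sets do not form a tree hypergraph.

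Let Xⱼ be vⱼ-solid. Let δ > 0 be smaller than every positive difference between values of f. Define r(X) as the maximum of f(Xⱼ) + δ over all j with vⱼ ∈ X ⊆ Xⱼ, and as min f if there is no such j. Then r is modulotone, and the deficient sets are exactly X₁, …, X_h. This contradicts Theorem 2.1. □

A symmetric submodular function has a *Gomory–Hu tree*, computable in polynomial time [9, 10]. This is a tree on V in which each edge is weighted by the f-value of either side of it. For any two vertices, a lightest edge on the path between them defines a set of minimum f-value separating them.

**Lemma 2.3.** *If f is symmetric and submodular, every Gomory–Hu tree is a basic tree for the solid sets.*

*Proof.* Suppose that X is v-solid, w ∈ X, and some u ∉ X lies on the tree path from v to w. Let Y be the side containing v of a lightest edge between v and u. Then w ∉ Y. Since X ∪ Y separates v from u, we have f(X ∪ Y) ≥ f(Y). Hence f(X ∩ Y) ≤ f(X), although v ∈ X ∩ Y ⊊ X. This is a contradiction. □

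### 2.2 Applications of Problem (1)

Let φ_v(S) be the total weight of the clients at v that S serves. It is nondecreasing in S, it equals φ_v(V) when v ∈ S, and Φ = Σ_v φ_v. An *evaluation* is the computation of one value φ_v(S). We put W = max{2, Φ(V)}.

If the clients are listed and f is submodular, an evaluation takes polynomial time by submodular function minimization. For general posi-modular f we must assume an oracle, since even minimizing f over the nonempty sets needs exponentially many function values [11].

Let f be the cut function of an undirected graph or hypergraph. One client at each vertex, with an empty area, gives the maximum-cover source location problem with arbitrary demands and weights. More generally, let g_v be a nondecreasing function on ℝ ∪ {+∞} with nonnegative integer values, and consider

  Maximize Σ_{v∈V} g_v(λ(v,S))
  subject to |S| ≤ p, S ⊆ V.  (2)

This is an instance of Problem (1). Take one client for each value of λ(v,·), weighted by the increment of g_v at that value, and represent +∞ by a demand exceeding max f. These clients need not be listed, since φ_v(S) = g_v(λ(v,S)). The choice g_v(x) = min{x, d(v)}, with integer data, maximizes the total delivered flow. We call it the *median problem*.

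Nonempty areas model sources that already exist and are available to particular clients.

## 3. An Approximation Scheme for Problem (1)

**Theorem 3.1.** *Let f be posi-modular and 0 < ε ≤ 1. Each of the following can be found with n^{O(1/ε²)} log W evaluations and arithmetic operations:*

(i) *a set S with |S| ≤ p and Φ(S) ≥ (1 − ε) opt(p);*

(ii) *a set S with |S| ≤ (1 + ε)p and Φ(S) ≥ opt(p).*

*If a basic tree for the solid sets is given, n^{O(1/ε)} evaluations and operations suffice.*

Lemma 2.3 gives the following consequence. For its last assertion, apply (ii) with every value of p.

**Corollary 3.2.** *Suppose that f is symmetric and submodular, and that f and the φ_v can be evaluated in polynomial time. Then Problems (1) and (2) can be approximated within 1 − ε in n^{O(1/ε)} times polynomial time. The minimum number of sources that attain a prescribed objective value can be approximated within 1 + ε in the same time.*

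We prepare three lemmas for the proof. Throughout this section, T is a basic tree for the solid sets.

### 3.1 Separation by Sources

**Lemma 3.3.** *If v ∈ P ⊆ V and S′ ⊇ (S ∩ P) ∪ N(P), then S′ serves every client at v that S serves.*

*Proof.* Suppose that S′ does not serve a client i at v. Choose a minimal X with v ∈ X ⊆ V − (S′ ∪ Uᵢ) and f(X) < dᵢ. Then X is v-solid, so it induces a subtree of T. It contains v and avoids N(P), so X ⊆ P. Hence X avoids S, and S does not serve i. □

The next lemma is a standard way of partitioning a tree.

**Lemma 3.4.** *Let M ⊆ V, and let b be an integer with 1 ≤ b ≤ |M|. There are a set Z with |Z| ≤ 2|M|/b and a partition of V − Z into at most 5|M|/b parts, such that every part P satisfies*

*N(P) ⊆ Z, |N(P)| ≤ 2, |P ∩ M| ≤ 2b.*

*Proof.* Root T. Repeatedly select a deepest vertex whose remaining subtree contains at least b elements of M, and delete that subtree. Between 1 and |M|/b vertices are selected. Let Z be their closure under lowest common ancestors, so that |Z| ≤ 2|M|/b.

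Each component of T − Z contains fewer than b elements of M. It has at most one neighbor above it. By the closure, it also has at most one neighbor below it.

At most |Z| components have a neighbor below, and each of them becomes a part. Every other component has a single neighbor z ∈ Z. For each z, collect these components greedily into parts with fewer than 2b elements of M, so that all but one of these parts have at least b. The total number of parts is at most 2|Z| + |M|/b. □

Although Φ is not submodular, a small reduction of the budget causes only a small loss.

**Lemma 3.5.** *For an integer q with 1 ≤ q ≤ p/96, we have opt(p − q) ≥ (1 − 96q/p) opt(p).*

*Proof.* Let O be optimal with |O| = p. Apply Lemma 3.4 with M = O and b = 24q. Call a part *heavy* if it contains at least q + 2 elements of O. The number of elements of O outside the heavy parts is at most

2p/b + 5p(q + 1)/b ≤ p/2.

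Hence there are at least p/(4b) = p/(96q) heavy parts. One of them, say P, satisfies Σ_{v∈P} φ_v(O) ≤ (96q/p) Φ(O).

The set O′ = (O − P) ∪ N(P) has at most p − q elements and serves all clients in N(P). For R = V − P − N(P) we have N(R) ⊆ N(P). By Lemma 3.3, φ_v(O′) ≥ φ_v(O) for all v ∈ R. Thus only clients in P can be lost. □

### 3.2 Local Search without a Basic Tree

---

**Algorithm 1** EXCHANGE

**Require:** An evaluation oracle, a budget p, and ε ∈ (0,1].
**Ensure:** A set L with |L| ≤ (1 + ε)p and Φ(L) ≥ opt(p).

1. Put b := ⌈36/ε⌉ and p′ := min{n, ⌊(1 + ε)p⌋}.
2. If p < b, output a best set of size p by exhaustive search and halt.
3. Let L be any set of size p′.
4. Repeat ⌈n ln W⌉ + 1 times: replace L by a set L′ maximizing Φ(L′) subject to |L′| = p′ and |L − L′| ≤ 8b(b + 1).
5. Output L.

---

**Lemma 3.6.** *Algorithm EXCHANGE is correct and uses n^{O(1/ε²)} log W evaluations and operations.*

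*Proof.* The bound is immediate. For correctness we may assume that p ≥ b and p′ < n. We show that whenever Φ(L) < opt(p), one round increases Φ(L) by at least (opt(p) − Φ(L))/n. This suffices, since Φ is integral and no round decreases Φ(L).

Let O be optimal with |O| = p. Apply Lemma 3.4 to M = L ∪ O, where b ≤ |M| ≤ 3p. Call the parts and the singletons of Z *cells*. Put A(Q) = (O ∩ Q) ∪ N(Q) for a part Q, and A({z}) = {z} for z ∈ Z. For each cell define

a(Q) = |A(Q)| − |L ∩ Q|,  γ(Q) = Σ_{v∈Q} (φ_v(O) − φ_v(L)).

For a family J of cells, obtain L_J from L by deleting all cells in J and then adding A(Q) for all Q ∈ J. We claim that

|L_J| ≤ p′ + Σ_{Q∈J} a(Q),  Φ(L_J) ≥ Φ(L) + Σ_{Q∈J} γ(Q).  (3)

The first inequality is clear. For the second, consider a vertex v.

- If v lies in a cell of J, then φ_v(L_J) ≥ φ_v(O), either by Lemma 3.3 or because v ∈ L_J.
- If v ∈ A(Q) for some Q ∈ J, then L_J serves all clients at v.
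- Otherwise v lies in R = V − ⋃_{Q∈J} (Q ∪ A(Q)). No vertex of R is adjacent to a part in J, so N(R) ⊆ L_J. Also L ∩ R ⊆ L_J. Lemma 3.3 gives φ_v(L_J) ≥ φ_v(L).

This proves (3).

Summing over all cells, we have Σ|A(Q)| ≤ p + 12|M|/b ≤ (1 + ε)p. Hence Σ a(Q) ≤ 0. Moreover |a(Q)| ≤ D, where D = 2b + 2.

The cells can be divided into groups of at most 2D cells, each with nonpositive a-sum. To see this, add dummy terms equal to 1 until the total is zero. Order the terms by taking a nonnegative term when the current sum is nonpositive, and a negative term otherwise. All partial sums then lie in (−D, D]. If there are more than 2D terms, two of the first 2D + 1 partial sums coincide, which gives at most 2D terms with sum zero. Remove them and repeat. Finally discard the dummies.

There are at most n nonempty groups, and the sum of all γ(Q) is opt(p) − Φ(L). So some group J has γ-sum at least (opt(p) − Φ(L))/n. By (3), L_J can be padded to size p′ and has the required value. It omits at most 2D · 2b = 8b(b + 1) elements of L, so it is a candidate in line 4. □

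### 3.3 Dynamic Programming on a Basic Tree

**Lemma 3.7.** *If T is given, a set as in Theorem 3.1(ii) can be found with n^{O(1/ε)} evaluations and operations.*

*Proof.* Put b = ⌈2/ε⌉. If p < b, use exhaustive search. Otherwise apply Lemma 3.4 to an optimal set O of size p, and let S* = O ∪ Z. Then |S*| ≤ (1 + ε)p and Φ(S*) ≥ opt(p). Each component of T − S* lies in one part, so it has at most 2b + 2 neighbors.

For any S and any component C of T − S, Lemma 3.3 and monotonicity give

φ_v(S) = φ_v(V − C) for all v ∈ C.  (4)

Root T. We compute values F(u,j), each describing a placement of at most j sources in T(u), when u is the root or its parent is a source. Let K ⊆ T(u) range over the sets of at most min{j, 2b + 2} vertices none of which is an ancestor of another. Put C = T(u) − ⋃_{x∈K} T(x). Define F(u,j) as the maximum of

Σ_{v∈C} φ_v(V − C) + Σ_{x∈K} φ_x(V) + Σ_y F(y, j_y).

Here y ranges over the children of the vertices of K, and the j_y are nonnegative integers with sum at most j − |K|. For fixed K, the best j_y are found by the knapsack recurrence. The whole table thus takes n^{O(b)} evaluations and operations.

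By (4), each value at the root equals Φ(S) for the set S assembled from the chosen sets K. The set S* is among those considered, with K its topmost elements in T(u). Hence the entry for the root and j = ⌊(1 + ε)p⌋ yields the required set. □

*Proof of Theorem 3.1.* Part (ii) is Lemmas 3.6 and 3.7. For (i), use exhaustive search if p ≤ 192/ε. Otherwise let q = ⌊εp/96⌋, so that q ≥ εp/192. Apply (ii) with budget p − q and accuracy ε/192. The resulting set has at most p − q + εp/192 ≤ p elements. By Lemma 3.5, its value is at least opt(p − q) ≥ (1 − ε) opt(p). □

## 4. An Exact Algorithm for Bounded Demands

**Theorem 4.1.** *Let f be the cut function of an undirected graph G with positive integer capacities. Suppose that the clients are listed, all areas are empty, and all demands are positive integers at most k. Then Problem (1) can be solved in time g(k) times a polynomial in the input size. Here g is computable, and the polynomial does not depend on k.*

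We may assume that G is connected. Otherwise we solve each component for every budget and combine the results by the knapsack recurrence.

We also identify any two vertices whose edge-connectivity is at least k. No set X with f(X) < k separates them, so the problem is unchanged.

Let T be a Gomory–Hu tree of the resulting graph. Its edges have weight less than k, and Lemma 3.3 applies to it. The algorithm builds partial solutions along T. The difficulty is that a vertex of T may have many branches, joined to each other by many edges of G. We show that a bounded number of partial solutions of each size is nevertheless enough.

### 4.1 Closed Sets and Marked Vertices

Fix a vertex u. A *branch* is the vertex set of a component of T − u. A branch B contains one tree neighbor c of u and is a minimum cut separating c from u. In particular, f(B) < k and G[B] is connected.

Put ρ(S) = λ(u,S). For u ∉ S, this is the minimum of f(Y) over S ⊆ Y ⊆ V − u. By submodularity there is a largest minimizer, denoted by cl(S).

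A set Y ⊆ V − u is *closed* if f(Y′) > f(Y) whenever Y ⊊ Y′ ⊆ V − u. Every set cl(S) is closed. The *components* of Y are those of G[Y]. A *block* is a nonempty connected closed set Y with f(Y) < k.

For each S ⊆ V we fix a *core* K(S) ⊆ S with at most k elements such that

ρ(K(S)) ≥ k or S ⊆ cl(K(S)).  (5)

It is obtained from the empty set by adding elements of S outside the current closure while ρ < k. Each addition increases ρ by at least one.

**Lemma 4.2.**

(i) *Every closed set containing S contains cl(S).*

(ii) *Let Y ⊇ S be closed with f(Y) < k. Then the components of Y are blocks, and each component that meets S also meets K(S).*

(iii) *A vertex lies in at most 4^k blocks, which can be listed in 4^k times polynomial time.*

*Proof.* (i) Let Y ⊇ S be closed. From f(Y ∩ cl(S)) ≥ f(cl(S)) we get f(Y ∪ cl(S)) ≤ f(Y). Hence cl(S) ⊆ Y.

(ii) Let Y₁ be a component of Y. By (i), cl(Y₁) ⊆ Y, so

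f(Y₁) ≥ f(cl(Y₁)) = f(Y₁) + f(cl(Y₁) − Y₁).

Since G is connected, cl(Y₁) = Y₁. Also f(Y₁) ≤ f(Y) < k, so Y₁ is a block.

By (5) and (i), we have S ⊆ cl(K(S)) ⊆ Y. Every component of cl(K(S)) meets K(S), since deleting it would otherwise decrease f. The second assertion follows.

(iii) The edges leaving a block that contains x form an important x–u cut of size less than k. There are at most 4^k such cuts, and they can be listed within the stated time [7, Chapter 8]. □

Call a branch B *special* for S if B ∩ S ≠ ∅, ρ(S) < k and ρ(S − B) < f(B).

**Lemma 4.3.** *At most 2k branches are special for S.*

*Proof.* Assume ρ(S) < k. Let Y = cl(S), and let B be special.

If B ⊄ Y, the connected graph G[B] contains an edge leaving Y. This happens for fewer than k branches.

If B ⊆ Y, then (5) gives ρ(K(S)) = ρ(S) = f(Y) ≥ f(B) > ρ(S − B). So B meets K(S), which happens for at most k branches. □

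We *mark* the vertices of K(S). For every special branch B, we also mark the vertices of K(S − B) and the outer ends of the edges leaving B. At most 5k² vertices are marked. Let 𝓘(S) be the family of blocks that contain a marked vertex. Its size is at most h := 5k²4^k.

### 4.2 Compatibility of Partial Solutions

A *solution* is a pair (S,A) in which S serves every client in the set A. Its weight is the total weight of A.

A *side* at u is a union of branches, with or without u. Its complement is again a side. A *partial solution* on a side Z is a pair P = (S,A), where S ⊆ Z and A is a set of clients located in Z that are all served by S + u. By Lemma 3.3, the restriction of a solution to a side is a partial solution. Partial solutions on Z and V − Z are *compatible* if their union is a solution.

Write 𝓘(P) = 𝓘(S). For a family 𝓕 of blocks with union F, define

o_P(𝓕) = min{ k, ρ(K(S) − F) },

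t_P(𝓕) = max( {0} ∪ { dᵢ − λ(vᵢ, S ∪ (F − Z)) | i ∈ A } ).

These describe what P offers to the other side and what it needs from it. Both take values in {0, …, k}. The value o_P(𝓕) is nonincreasing in 𝓕. It depends only on 𝓕 ∩ 𝓘(P), because K(S) is marked.

**Lemma 4.4.** *Partial solutions P on Z and Q on V − Z are compatible if and only if*

*o_Q(𝓕) ≥ t_P(𝓕) for all 𝓕 ⊆ 𝓘(P), and o_P(𝓕) ≥ t_Q(𝓕) for all 𝓕 ⊆ 𝓘(Q).*

*Proof.* Let P = (S,A), let S′ be the source set of Q, and put K′ = K(S′). By symmetry it suffices to prove that the following are equivalent:

(a) S ∪ S′ serves A;
(b) S ∪ K′ serves A;
(c) ρ(K′ − F) ≥ t_P(𝓕) for every 𝓕 ⊆ 𝓘(S), where F is the union of 𝓕.

Clearly (b) implies (a).

Suppose that (c) fails. Then some client in A, with location v and demand d, satisfies

λ(v, S ∪ (F − Z)) + ρ(K′ − F) < d.  (6)

Let X ∋ v attain the first term, and let Y ⊇ K′ − F with u ∉ Y attain the second. Both X ∩ Y and X − Y have f-value at most f(X) + f(Y) < d. The set X ∩ Y avoids S + u, so it does not contain v. Thus X − Y contains v and avoids S ∪ K′, and (b) fails.

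It remains to assume that (b) fails and to refute (a) and (c). Some client in A, with location v and demand d, has a set C ⊇ S ∪ K′ with v ∉ C and f(C) < d. Since S + u serves this client, u ∉ C.

Let B be the branch containing v, or B = ∅ if v = u. Then B ⊆ Z, so B avoids S′. Put Y = cl(C − B). We claim that

f(Y − B) = f(Y) ≤ min{f(C), f(C − B)}, and f(Y) < f(B) if B ≠ ∅.  (7)

The bound by the minimum follows from the definition of Y. So assume B ≠ ∅, and let c be the tree neighbor of u in B. The set B − C contains v and avoids S + u, so f(B − C) > f(C). Posi-modularity gives f(C − B) < f(B). Hence f(Y) < f(B), and therefore c ∉ Y. It follows that f(B − Y) ≥ f(B), and posi-modularity gives f(Y − B) ≤ f(Y). Equality holds because Y − B ⊇ C − B. This proves (7).

Define

C* = Y − B if B ∩ S = ∅, and C* = C ∪ (Y − B) otherwise.

Then v ∉ C*, S ∪ K′ ⊆ C* and C* − B = Y − B. Moreover f(C*) ≤ f(C) < d. In the first case this is (7). In the second case submodularity and (7) give

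f(C*) ≤ f(C) + f(Y − B) − f(C − B) ≤ f(C).

In the second case B is also special for S, since ρ(S) ≤ f(C) < k and ρ(S − B) ≤ f(Y) < f(B).

Since ρ(K′) ≤ f(C) < k, property (5) and Lemma 4.2(i) give S′ ⊆ cl(K′) ⊆ Y. Thus S′ ⊆ C*, and (a) fails.

Finally, let 𝓕 consist of the components of Y that belong to 𝓘(S). Let F be their union, and put D = Y − F − B. By Lemma 4.2(ii), no other component of Y contains a marked vertex. In both cases K(S − B) is marked, so the same lemma gives D ∩ S = ∅.

No edge joins D to C* − D. Such an edge cannot end in F, since D and F lie in different components of Y. If it ended in B, we would be in the second case, and its end in D would be marked. Hence

f(C* − D) + f(D) = f(C*) < d.

The set C* − D contains S ∪ (F − Z) and avoids v. The set D contains K′ − F and avoids u. This gives (6), so (c) fails. □

**Lemma 4.5.** *There is a computable function g₀ with the following property. Any family of partial solutions on a side can be reduced, in g₀(k) times polynomial time, to at most g₀(k) of its members. Whenever an original member P is compatible with some Q, a remaining member of no smaller weight is compatible with Q.*

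*Proof.* For each member P, list 𝓘(P) in some order. Its *pattern* consists of the length of this list and of the functions o_P and t_P, read as functions of sets of positions. The number of patterns is bounded in terms of k, and each pattern is computed by maximum flows.

Suppose that the family is larger than a suitable function of k. By the sunflower lemma [8], we can find h!(h + 2) members with the same pattern whose families 𝓘(P) have a common pairwise intersection 𝓚. Equal families are allowed here. Among these members, h + 2 list each block of 𝓚 in the same position. Delete a lightest one, P, of these h + 2.

Let Q be compatible with P. The families 𝓘(P′) − 𝓚 of the other h + 1 members are pairwise disjoint. Since |𝓘(Q)| ≤ h, one of these members satisfies 𝓘(P′) ∩ 𝓘(Q) ⊆ 𝓚. Let σ : 𝓘(P′) → 𝓘(P) be the bijection that preserves positions. It fixes every block of 𝓚.

For 𝓕 ⊆ 𝓘(Q), we have

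o_{P′}(𝓕) = o_{P′}(𝓕 ∩ 𝓚) = o_P(𝓕 ∩ 𝓚) ≥ o_P(𝓕) ≥ t_Q(𝓕).

For 𝓕 ⊆ 𝓘(P′), we have

o_Q(𝓕) = o_Q(𝓕 ∩ 𝓚) ≥ o_Q(σ(𝓕)) ≥ t_P(σ(𝓕)) = t_{P′}(𝓕).

By Lemma 4.4, P′ is compatible with Q. We repeat the deletion until the family is small enough. □

*Proof of Theorem 4.1.* Root T and process its vertices from the leaves upward. At a vertex u, start with the family {(∅,∅)} on the empty side.

Add the subtrees of the children of u one at a time. At each addition, form all unions of a current pair with a pair stored for the child, and keep those that are partial solutions at u.

Then add u itself. Choose whether u is a source, choose a threshold in {0, …, k}, and put into A the clients at u whose demands do not exceed it.

After every step, apply Lemma 4.5 separately for each number j ≤ p of sources, and discard the pairs with more than p sources. Every stored family then has at most (p + 1)g₀(k) members, which gives the running time. At the root, output the source set of a heaviest stored pair that is a solution.

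For correctness, note that the sides whose families are currently in use are pairwise disjoint. We claim that some optimal solution restricts to a stored pair on each of them.

- Forming unions preserves the claim.
- Adding u preserves it, since a solution may be assumed to include all the clients at u that its sources serve.
- If Lemma 4.5 removes the restriction to a side, it supplies a replacement with the same number of sources and no smaller weight, compatible with the rest. The restrictions to the other sides are unchanged.

Hence an optimal solution is stored at the root. □

## 5. Hardness Results

**Theorem 5.1.** *The maximum-cover source location problem and the median problem are strongly NP-hard in undirected graphs, even with unit weights and a common demand. Under ETH, neither guarantee of Theorem 3.1 can be achieved for the maximum-cover problem in time g(1/ε) n^{o(1/ε)} for any computable g, even with polynomially bounded capacities.*

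*Proof.* Let H be a simple graph on m vertices, and let 2 ≤ p ≤ m. Deciding whether H has an independent set of size p is NP-complete. Under ETH it cannot be done in time g(p) m^{o(p)} [6].

Give the edges of H capacity one. Add a vertex z, joined to each vertex a of H by an edge of capacity 2m − deg_H(a). Give every vertex weight one and demand k = 2mp. If C ⊆ V(H) spans e(C) edges of H, then

f(C) = 2m|C| − 2e(C).

This is increasing in C, so λ(z,S) = f(S) for S ⊆ V(H).

A vertex of H has total capacity 2m < k, so it is served only if it is a source. If |S| ≤ p and z ∉ S, then z is served exactly when S is an independent set of size p. Thus opt(p) = p + 1 if such a set exists, and opt(p) = p otherwise. For ε = 1/(p + 2), either guarantee of Theorem 3.1 distinguishes these cases.

For the median problem, let |S| = p. Each vertex of H outside S receives exactly 2m. The objective value is therefore

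- pk + 2m(m − p) + k − 2e(S) if z ∉ S, and
- pk + 2m(m − p) + 2m if z ∈ S.

It reaches pk + 2m(m − p) + k exactly when S is an independent set of H. □

## 6. Concluding Remarks

We have shown that the tree structure of a posi-modular system remains useful when only part of the requirement can be met. It gives an approximation scheme for arbitrary nondecreasing utilities and, in graphs, an exact algorithm for bounded integer demands.

The scheme uses two features of Problem (1). First, every element can be made a source at the same cost. With arbitrary costs, the analogue of Theorem 3.1(ii) would approximate the minimum cost source location problem within 1 + ε. That problem has a logarithmic lower bound on its approximation ratio under a standard complexity assumption [16].

Second, each client has one location. Suppose that weight were instead earned by pairs of vertices, as in the external network problem. Then unit demands in an edgeless network would already give the densest p-subgraph problem.

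Three questions remain open. Can the exponent O(1/ε) be achieved for every posi-modular function from evaluations alone? Does the median problem in graphs have a scheme with running time g(1/ε) n^{O(1)}? Can the rapidly growing function in Theorem 4.1 be replaced by 2^{O(k)}?
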